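# A Short Proof of the Lower Bound for Testing Collections of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levi, Ron and Rubinfeld showed that, in the uniform sampling model, Ω(n^{2/3}m^{1/3}) samples are needed to test whether m distributions over [n] are identical, provided that n = Ω(m log m). We give a short, self-contained proof of this theorem. It works directly with a sample of fixed size and consists of one switching argument and one application of Parseval's identity. It needs no Poissonization, fingerprints, mutual information or concentration inequalities. The proof covers all m, n ≥ 2 and also recovers the known optimal dependence on the distance parameter and on the error probability.

**ACM Classification:** G.3, F.2

**AMS Classification:** 68Q25

**Key words and phrases:** property testing, distributions, independence, lower bounds

## 1 Introduction

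A basic question in distribution testing is whether several sources of data behave in the same way. For two sources over a domain of size n, the question was raised by Batu et al. [3], and about n^{2/3} samples are necessary and sufficient [3, 15, 5]. Levi, Ron and Rubinfeld [9] extended it to m sources. Their main technical result [9, Theorem 3.1] is a lower bound of Ω(n^{2/3}m^{1/3}), which also settled a question about testing independence left open in [2].

The reason for the bound is easy to describe. A tester learns only from collisions, and informative collisions on light elements can be hidden among uninformative collisions on heavy elements. The existing proofs express this by analyzing Poisson-distributed counts. Here we instead bound directly the conditional probability that given collisions are informative.

### 1.1 Our contributions

#### 1.1.1 Testing equivalence in the sampling model

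The tester receives pairs (i, j), where i is uniform in [m] and j is drawn from D_i. It must decide whether D_1, …, D_m are identical or ε-far from being so. The theorem of [9] assumes that ε ≤ 1/20 and n > cm log m for a large constant c. We prove that at least

$$\frac{n^{2/3}m^{1/3}}{21\,\varepsilon^{4/3}}$$

samples are required for all m, n ≥ 2 and all ε ≤ 1/4. This rate is known and is optimal [7, 6]. Our contribution is the proof.

**Earlier proofs.** The proof in [9] extends the method of Valiant [15]. It Poissonizes the sample, passes to fingerprints, and applies a multivariate Poisson approximation theorem of Roos [12]. It then constructs a balanced matrix and treats five classes of histograms separately.

The simplest earlier proof that we know of is due to Diakonikolas and Kane [7, Section 3.1] and is written for testing independence. Diakonikolas, Gouleakis, Kane, Peebles and Price [6] extend it to small error probabilities. These proofs replace distributions by random unnormalized measures and pass to Poisson sampling. They show that the measures are usually far from the property. They then bound a mutual information or a KL-divergence by estimating a sum over vectors of Poisson counts.

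**Our proof.** We mix the same random distribution, made of a few *decoys*, into every D_i. The resulting instances are always probability distributions, and the negative ones are always far from the property. Hence there is no change of model to justify and no exceptional event to exclude.

The analysis of counts is replaced by one observation: any collision could also have been produced by an unused decoy. With s samples, this alternative explanation is Ω(n/s) times as likely as the informative one, whatever else the sample contains (Lemma 3.3). Because this holds for every outcome, collisions of three or more samples need no separate treatment.

#### 1.1.2 Implications of our proof

The same computation gives the Ω(n^{1/2}m^{1/2}/ε²) bound and the optimal dependence on the error probability found in [6] (Corollary 3.5). All these bounds carry over to testing independence (Corollary 3.6).

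### 1.2 Other related work

Hiding light elements behind heavy ones goes back to [3, 2], and randomly placed heavy elements are used in [7]. The paired ± perturbation is Paninski's [11]. Bounding the second moment of a likelihood ratio is a classical method associated with Ingster (see [8]). A Fourier expansion of Paninski's instance in terms of evenly covered sets of samples appears in the work of Meir, Minzer and Oshman [10] on distributed uniformity testing. Switching arguments are standard in combinatorial enumeration.

Recent lower bounds for variants of independence testing [13, 1] follow the method of [7]. Closer in spirit to our proof is Svetlichnyy's lower bound for quantum independence testing [14]. It uses Schur–Weyl duality to quantify how a decoy sector suppresses the terms of a perturbation expansion. We are not aware of an earlier use of Lemma 3.3, or of the decoy construction in the form that makes it possible.

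### 1.3 Open problems and further research

We treat only lower bounds and do not revisit the algorithms of [9]. It would be interesting to know whether a switching argument also gives the lower bounds for testing conditional independence [4], where the information lies in collisions of more than two samples.

### 1.4 Organization

Section 2 contains the definitions. Section 3 proves the lower bound and then derives the two corollaries.

## 2 Preliminaries

We use the notation of [9]. Write [n] = {1, …, n}. A list 𝒟 = (D_1, …, D_m) of distributions over [n] has the property $\mathcal P^{\rm eq}_{m,n}$ if its members are all equal. It is *ε-far* from this property if

$$\frac1m\sum_{i=1}^m\|D_i-D^*\|_1>\varepsilon\qquad\text{for every distribution } D^* \text{ over } [n].$$

In the *uniform sampling model*, the samples are independent pairs, and the pair (i, j) has probability D_i(j)/m. A *testing algorithm* accepts every list with the property and rejects every ε-far list, in each case with error probability at most 1/3. The problem is trivial if m = 1 or n = 1, so we assume that m, n ≥ 2.

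For $f:\{\pm1\}^s\to\mathbb R$ and T ⊆ [s], let $\widehat f(T)=2^{-s}\sum_y f(y)\prod_{a\in T}y_a$. The functions $y\mapsto\prod_{a\in T}y_a$ form an orthonormal basis, which gives *Parseval's identity*:

$$2^{-s}\sum_y f(y)^2=\sum_{T\subseteq[s]}\widehat f(T)^2 .$$

## 3 A lower bound for testing equivalence in the uniform sampling model

Our goal is the following statement, which contains [9, Theorem 3.1].

**Theorem 3.1.** *Let m, n ≥ 2 and 0 < ε ≤ 1/4. Every testing algorithm for $\mathcal P^{\rm eq}_{m,n}$ in the uniform sampling model takes at least $n^{2/3}m^{1/3}/(21\,\varepsilon^{4/3})$ samples.*

Fix a testing algorithm, and let s be its sample size. Clearly s ≥ 1.

**A high-level discussion.** We group the domain into blocks of two elements, so that an element is a block together with a sign. The positive and negative instances differ only in the signs. In the negative instance, two signs are correlated when both samples come from the perturbed part of the distribution and share a perturbation bit. The expected number of such pairs is O(s²/(mn)), which alone gives the birthday bound $\sqrt{mn}$. The decoys reduce the contribution of each pair to the second moment by a factor O(s/n). What remains is O(s³/(mn²)), and this must be Ω(1) for the tester to succeed.

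### 3.1 The two lists of distributions

Let N = ⌊n/2⌋, so that N ≥ n/3. Identify 2N of the domain elements with the pairs (b, y), where b ∈ [N] is a *block* and y ∈ {±1} is a *sign*. If n is odd, the remaining element gets probability 0. Choose the following uniformly and independently:

- a bit z(u, b) ∈ {±1} for each u ∈ [⌈m/2⌉] and b ∈ [N];
- a block h_d ∈ [N] for each *decoy* d ∈ [2s] (different decoys may get the same block).

For η ∈ [0, 1] and i ∈ [m], define

$$D_i(b,y)=\frac{1+\eta\,(-1)^i\,z(\lceil i/2\rceil,b)\,y}{4N}+\frac{|\{d\in[2s]:h_d=b\}|}{8s}.\tag{3.1}$$

Each of the two terms is nonnegative and has total mass 1/2, so D_i is a distribution. Let 𝒟⁺ be this random list with 0 in place of η. Its members are identical. From now on set η = 4ε, and let 𝒟⁻ be the corresponding list.

**Lemma 3.2.** *For every choice of z and h, the list 𝒟⁻ is ε-far from $\mathcal P^{\rm eq}_{m,n}$.*

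*Proof.* For each u ≤ ⌊m/2⌋ we have $\|D_{2u-1}-D_{2u}\|_1=\eta$. By the triangle inequality, the average distance to any D* is at least ⌊m/2⌋η/m ≥ η/3 > ε. □

We generate the samples from (3.1) as follows, independently for each a ∈ [s] once z and h are chosen.

1. Draw a uniform index $I_a\in[m]$.
2. Draw a *source* $C_a$, which equals 0 with probability 1/2 and equals each decoy d ∈ [2s] with probability 1/(4s).
3. If $C_a=0$, draw a uniform block $B_a$, and then a sign $Y_a$. Its mean is 0 for 𝒟⁺ and $\eta(-1)^{I_a}z(\lceil I_a/2\rceil,B_a)$ for 𝒟⁻.
4. If $C_a\ne0$, set $B_a=h_{C_a}$ and draw a uniform sign $Y_a$.

The tester sees $X=(I_a,B_a)_{a\in[s]}$ and $Y=(Y_a)_{a\in[s]}$, but not $C=(C_a)_{a\in[s]}$. All probabilities below include the choice of z and h, and a superscript ± indicates the list. The pair (X, C) is independent of z and has the same law for both lists, so we omit the superscript for events that depend only on it.

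### 3.2 Hiding collisions among decoys

Call $(\lceil I_a/2\rceil,B_a)$ the *cell* of sample a. A *matching* is a set M, possibly empty, of disjoint two-element subsets of [s]. Let $E_M$ be the event that, for every pair in M, the two samples lie in the same cell and both have source 0. For one pair this has probability at most (1/4)(2/m)(1/N). These events do not involve h and are independent for disjoint pairs, so

$$\Pr[E_M]\le\Big(\frac1{2mN}\Big)^{|M|}.\tag{3.2}$$

The next lemma bounds the probability of $E_M$ after all the collisions have been seen.

**Lemma 3.3.** *For every matching M and every value x of X,*

$$\Pr[E_M\mid X=x]\le\Big(\frac{4s}N\Big)^{|M|}.$$

*Proof.* Let k = |M|, and let T be the union of the pairs of M. We may assume that in x each pair of M lies in a single cell, since otherwise the probability is 0. Given X = x, the event $E_M$ then says that C vanishes on T.

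Let c be a vector of sources that vanishes on T. *Switch* it to a vector c′ by going through the pairs of M and giving both members of each pair one common decoy that is not yet in use. At most s of the 2s decoys are in use at any time, so at least $s^k$ different vectors c′ can result. Each c′ determines c, which is recovered by resetting the entries in T to 0.

Switching replaces 2k sources of probability 1/2 by sources of probability 1/(4s), so

$$\Pr[C=c']=(2s)^{-2k}\Pr[C=c].$$

Given C = c, the blocks of the samples in T come from 2k independent uniform draws. Given C = c′, they come from k such draws, one for each new decoy. They therefore agree with x with probability $N^{-2k}$ and $N^{-k}$, respectively. In both cases they are independent of the rest of X, whose law is unchanged. Hence

$$\Pr[X=x,\,C=c']=\Big(\frac N{4s^2}\Big)^k\Pr[X=x,\,C=c].$$

Summing over all c and all their switchings gives

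$$\Pr[X=x]\ \ge\ s^k\Big(\frac N{4s^2}\Big)^k\Pr[X=x,\,E_M],$$

which is the claim. □

### 3.3 Proof of Theorem 3.1

Under 𝒟⁺, the vector Y is uniform and independent of X. The likelihood ratio of the tester's view under 𝒟⁻ to its view under 𝒟⁺ is therefore

$$L_x(y)=2^s\,{\Pr}^-[Y=y\mid X=x].$$

Let $V=\mathrm E^+[L_X(Y)^2]$ be its second moment.

**Lemma 3.4.** $V\le\exp\big(\eta^4s^3/(mN^2)\big)$.

*Proof.* Fix x and T ⊆ [s]. By definition, $\widehat{L_x}(T)=\mathrm E^-[\prod_{a\in T}Y_a\mid X=x]$. Given X, C and z, the signs are independent, with the means specified in Steps 3 and 4. Now average over z. The product of the bits z of the cells of the samples in T is identically 1 if every cell contains an even number of these samples, and has mean 0 otherwise. Call T *even* in the first case. Then

$$\big|\widehat{L_x}(T)\big|=\begin{cases}\eta^{|T|}\,\Pr[C\text{ vanishes on }T\mid X=x]&\text{if }T\text{ is even},\\ 0&\text{otherwise}.\end{cases}\tag{3.3}$$

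For each even T, choose a matching M that pairs up the members of T within their cells. The expression in (3.3) then equals $\eta^{2|M|}\Pr[E_M\mid X=x]$, and different sets T give different matchings. Applying Parseval's identity and averaging over X, we get

$$V=\mathrm E\sum_T\widehat{L_X}(T)^2\le\sum_M\eta^{4|M|}\;\mathrm E\big[\Pr[E_M\mid X]^2\big],\tag{3.4}$$

where M ranges over all matchings. Bound one of the two factors $\Pr[E_M\mid X]$ by Lemma 3.3. The other has expectation $\Pr[E_M]$, which is bounded in (3.2). Since a matching is a subset of the $\binom s2$ pairs,

$$V\le\sum_M\Big(\frac{2\eta^4s}{mN^2}\Big)^{|M|}\le\Big(1+\frac{2\eta^4s}{mN^2}\Big)^{\binom s2}\le\exp\Big(\frac{\eta^4s^3}{mN^2}\Big).\qquad\square$$

*Proof of Theorem 3.1.* Let φ = φ(X, Y) ∈ [0, 1] be the probability that the tester rejects the view (X, Y). Then E⁺[φ] ≤ 1/3, and E⁻[φ] ≥ 2/3 by Lemma 3.2. By the Cauchy–Schwarz inequality,

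$$\frac49\le\big(\mathrm E^-[\varphi]\big)^2=\big(\mathrm E^+[L_X(Y)\,\varphi]\big)^2\le V\cdot\mathrm E^+[\varphi^2]\le\frac V3.\tag{3.5}$$

Thus ln V ≥ ln(4/3) > 1/4. Lemma 3.4, with η = 4ε and N ≥ n/3, now gives

$$s^3\ge\frac{mN^2}{4\eta^4}\ge\frac{mn^2}{9216\,\varepsilon^4}.$$

The theorem follows because 9216 < 21³. □

### 3.4 Other ranges of the parameters

Two cruder estimates of V supply the remaining terms of the optimal bound in [6, Theorem 1.4].

**Corollary 3.5.** *Let m, n ≥ 2, 0 < ε ≤ 1/4 and 0 < δ ≤ 1/3. Testing $\mathcal P^{\rm eq}_{m,n}$ in the uniform sampling model with error probability at most δ requires*

$$\Omega\left(\frac{n^{2/3}m^{1/3}\log^{1/3}(1/\delta)}{\varepsilon^{4/3}}+\frac{\sqrt{nm\log(1/\delta)}}{\varepsilon^2}+\frac{\log(1/\delta)}{\varepsilon^2}\right)$$

*samples.*

*Proof.* With error probability δ, the argument in (3.5) gives $V\ge(1-\delta)^2/\delta\ge\delta^{-1/4}$. The last inequality holds because $(1-\delta)^2\ge4/9>3^{-3/4}\ge\delta^{3/4}$.

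Lemma 3.4 now gives the first term. Using $\Pr[E_M\mid X]\le1$ in place of Lemma 3.3 in (3.4) gives V ≤ exp(η⁴s²/(4mN)), and hence the second term. Finally, (3.3) implies $|\widehat{L_x}(T)|\le\eta^{|T|}$. So $V\le(1+\eta^2)^s\le\exp(\eta^2s)$, which gives the third term. □

### 3.5 A lower bound for testing independence

As in [9, Section 3.4], the bounds transfer to independence testing by regarding a sample (i, j) as a draw from a joint distribution.

**Corollary 3.6.** *Let m, n ≥ 2, 0 < ε ≤ 1/8 and 0 < δ ≤ 1/3. The bound of Corollary 3.5 also holds for distinguishing product distributions over [m] × [n] from distributions at ℓ₁ distance more than ε from every product distribution.*

*Proof.* Given a list 𝒟, let Q(i, j) = D_i(j)/m. If 𝒟 has the property $\mathcal P^{\rm eq}_{m,n}$, then Q is a product distribution.

Now suppose that $\|Q-p\times q\|_1\le\varepsilon$ for some distributions p and q. The first marginal of Q is the uniform distribution U over [m], so $\|U-p\|_1\le\varepsilon$. Therefore

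$$\frac1m\sum_{i=1}^m\|D_i-q\|_1=\|Q-U\times q\|_1\le2\varepsilon .$$

An independence tester with parameter ε is thus a tester for $\mathcal P^{\rm eq}_{m,n}$ with parameter 2ε, and Corollary 3.5 applies. □

## References

[1] M. Aliakbarpour, A. Azizi, and R. Stevens: Optimal prediction-augmented algorithms for testing independence of distributions. 2026. arXiv:2603.04635.

[2] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White: Testing random variables for independence and identity. In *Proc. 41st/42nd FOCS series*, FOCS 2001, pp. 442–451.

[3] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White: Testing that distributions are close. In *Proc. FOCS*, pp. 259–269, 2000.

[4] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart: Testing conditional independence of discrete distributions. In *Proc. STOC*, 2018. arXiv:1711.11560.

[5] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant: Optimal algorithms for testing closeness of discrete distributions. In *Proc. SODA*, 2014. arXiv:1308.3946.

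[6] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price: Optimal testing of discrete distributions with high probability. In *Proc. STOC*, 2021. arXiv:2009.06540.

[7] I. Diakonikolas and D. M. Kane: A new approach for testing properties of discrete distributions. In *Proc. FOCS*, 2016. arXiv:1601.05557.

[8] Yu. I. Ingster and I. A. Suslina: *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] R. Levi, D. Ron, and R. Rubinfeld: Testing properties of collections of distributions. *Theory of Computing*, 9(8):295–347, 2013.

[10] U. Meir, D. Minzer, and R. Oshman: Can distributed uniformity testing be local? In *Proc. PODC*, 2019.

[11] L. Paninski: A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54(10):4750–4755, 2008.

[12] B. Roos: On the rate of multivariate Poisson convergence. *J. Multivar. Anal.*, 69(1):120–134, 1999.

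[13] J. Seyfried, S. Sen, and M. Tomamichel: Testing (conditional) mutual information. 2025. arXiv:2506.03894.

[14] P. Svetlichnyy: Quantum and classical independence testing in Hellinger distance and mutual information. 2026. arXiv:2612.33670.

[15] P. Valiant: Testing symmetric properties of distributions. *SIAM J. Comput.*, 40(6):1927–1968, 2011.
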